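# On the Polynomial Termination of an Entropy Function Based Method for Vertical Block $P_*(\kappa)$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the vertical linear complementarity problem (VLCP) with integer data in which every representative submatrix is a $P_*(\kappa)$-matrix. In contrast to the ordinary linear complementarity problem, its solution set need not be convex. We show that an exact solution can be found, or its absence established, in time polynomial in the input length and $\kappa$. No $R_0$, non-singularity, strict complementarity or uniqueness assumption is needed. The method shrinks a search region by repeated calls to an entropy function based continuation procedure, and it also applies to equations with nested minima and maxima. We further show that $\kappa$ can be replaced by its infimum over all positive row scalings, which need not be known. The degree of the polynomial bound is very large.

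**Mathematics Subject Classifications.** 90C33, 90C60, 65K10

**Key words:** Entropy function, Finite termination, Handicap, Polynomial complexity, Vertical linear complementarity problems

## 1. Introduction

Put $\mathcal I:=\{1,\dots,n\}$. Let $N\in R^{m\times n}$ and $q\in R^m$ be divided into blocks $N^i\in R^{m_i\times n}$ and $q^i\in R^{m_i}$, $i\in\mathcal I$, and let $N^i_j$ be the $j$th row of $N^i$. The vertical linear complementarity problem (VLCP) asks for $x\in R^n$ with
$$\min\{x_i,\ N^i_1x+q^i_1,\dots,N^i_{m_i}x+q^i_{m_i}\}=0\qquad\forall i\in\mathcal I. \tag{1}$$
When all $m_i=1$, this is the ordinary linear complementarity problem (LCP).

Cottle and Dantzig [3] introduced (1) and treated it by pivoting. Peng and Lin [15] and Qi and Liao [16] applied Newton's method after smoothing with the entropy function
$$\mu\ln\sum_j\exp(f_j/\mu),\qquad\mu>0, \tag{2}$$
which approximates $\max_jf_j$ and goes back to Kort and Bertsekas [12]. Fang, Han, Huang and Birbil [7] added a test procedure to such a method. For vertical block $P_0$ and $R_0$ matrices, they proved that it reaches an exact solution in finitely many iterations under strict complementarity or uniqueness. They gave no bound on the number of iterations.

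In this paper we ask when an exact solution can be reached in polynomial time. The $P_0$ property alone is not enough unless P = NP, because the $P_0$-matrix LCP is NP-complete [11]. For the LCP, the basic positive result is due to Kojima, Megiddo, Noma and Yoshise [11]: a problem with a $P_*(\kappa)$-matrix is solvable in time polynomial in the input length and $\kappa$. The least such $\kappa$ is called the handicap. It is finite exactly for sufficient matrices [17], which include all $P$-matrices. Recently E.-Nagy and Végh [6] replaced the handicap by its infimum over row scalings, and Ma, Végh and Vladu [14] reduced the dependence on it to a square root. A polynomial iteration bound for a smoothing Newton method is known for symmetric cone programming [5].

These results do not cover the vertical problem. If all representative submatrices are $P_*(0)$, then (1) is a monotone problem, and the ellipsoid method applies [13]. For positive $\kappa$ the situation is different. Section 5 gives an example with $\kappa=1/4$ whose solution set is a broken line, whereas sufficient LCPs [4] and monotone problems have convex solution sets. We know of no earlier polynomial bound for the VLCP with any fixed $\kappa>0$.

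For integer data we prove the following.

- If all representative submatrices are $P_*(\kappa)$ and $\kappa$ is given, then (1) can be solved exactly, or shown to have no solution, in time polynomial in the input length and $\kappa$. The bound on the number of Newton steps depends on $m$ only through a factor of order $\log m\log\log m$ (Theorem 4.1).
- If all representative submatrices are sufficient, the same task can be done in time polynomial in the input length and the infimum of the handicap over positive scalings of the $m$ rows. This infimum need not be known (Theorem 4.2).

Both theorems allow any nesting of minima and maxima in place of the minimum in (1). They contain the polynomial solvability results of [11] and [6] as the case $m_i=1$, though with far worse exponents.

The method keeps, for each block, an interval for $x_i$ and a bound on one row. In each round, two runs of an entropy continuation procedure either shorten the interval or identify a row with a better bound. The main new step is Lemma 4.2, which justifies the second outcome without convexity. The pattern of tightening bounds through low-accuracy subproblems is in the spirit of Chubanov's algorithm for linear programming [2]. The continuation procedure follows [1, 7, 15], and the final test is of the kind used in [7, 18]. The ellipsoid search over scalings is taken from [6].

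Section 2 collects basic facts, and Section 3 presents the algorithm. Section 4 proves the two theorems. Section 5 contains the example.

## 2. Basic concepts and properties

Throughout, $\|\cdot\|$ is the maximum norm, $e_i$ is the $i$th unit row vector, and $\mathcal R_i$ is the set of rows of $N^i$. A *representative submatrix* of $N$ is a square matrix whose $i$th row belongs to $\mathcal R_i$ for each $i$.

**DEFINITION 2.1.** A square matrix $M$ is a $P_*(\kappa)$-matrix, where $\kappa\ge0$, if for all $u$
$$(1+4\kappa)\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i+\sum_{i:\,u_i(Mu)_i<0}u_i(Mu)_i\ge0. \tag{3}$$
We call $N$ a *vertical block $P_*(\kappa)$-matrix* if all its representative submatrices are $P_*(\kappa)$. The least such $\kappa$ is denoted by $\kappa(N)$. We put $\kappa^*(N):=\inf_D\kappa(DN)$, where $D$ ranges over the positive diagonal $m\times m$ matrices.

Until Case 2 of Section 4, $N$ is a vertical block $P_*(\kappa)$-matrix, and $K$ is the least perfect square with $K\ge\max\{100,(1+4\kappa)n\}$. Define
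$$\omega_i(u):=\min_{a\in\mathcal R_i}u_i\,(au).$$
Apply (3) to a representative submatrix that attains all these minima. For every $i$ and every $\varepsilon\ge0$, this gives
$$\omega_l(u)\le\varepsilon\ \ \forall l\ne i\quad\Longrightarrow\quad\omega_i(u)\ge-K\varepsilon. \tag{4}$$
The analysis of the algorithm uses (3) only through (4).

**LEMMA 2.1.** *Let $0<\theta\le1$ and $\varepsilon\ge0$. Suppose that for each $l$ either $u_l=0$, or $|\zeta_lu_l+\bar a_lu|\le\varepsilon$ for some $\bar a_l\in\operatorname{conv}\mathcal R_l$ and $\zeta_l\in[\theta,1/\theta]$. Then, for indices of the second kind, both $|u_l|$ and $|\bar a_lu|$ are at most $\sqrt K\varepsilon/\theta$.*

*Proof.* For such indices, $\omega_l(u)\le\varepsilon|u_l|-\zeta_lu_l^2\le\varepsilon^2/(4\theta)$. For the others, $\omega_l(u)=0$. By (4), $\zeta_lu_l^2-\varepsilon|u_l|\le K\varepsilon^2/(4\theta)$, so
$$|u_l|\le\frac{\varepsilon}{\zeta_l}+\frac\varepsilon2\sqrt{\frac K{\theta\zeta_l}}.$$
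Hence $|u_l|$ and $\zeta_l|u_l|$ are at most $(1+\sqrt K/2)\varepsilon/\theta$. Finally, $|\bar a_lu|\le\varepsilon+\zeta_l|u_l|$. □

**DEFINITION 2.2.** A *formula* is a finite rooted tree whose leaves are affine functions and whose other nodes are operations $\min$ or $\max$. The *slope* of a leaf is its gradient, written as a row. A *min–max system over $N$* is a system $h(x)=0$ of $n$ formulas in which each leaf of $h_i$ is either a *row leaf*, with slope in $\mathcal R_i$, or a *bound leaf*, with slope $e_i$.

Problem (1) is such a system; related models are studied in [8]. We write $\operatorname{mid}(\alpha,f,\beta):=\max\{\alpha,\min\{f,\beta\}\}$ for $\alpha\le\beta$. For a formula $f$, let $f(x,\mu)$ be obtained by replacing every maximum by (2) and every minimum by $-\mu\ln\sum_j\exp(-f_j/\mu)$. Put $f(x,0):=f(x)$.

**LEMMA 2.2.** *Let $f$ be a formula with at most $k$ leaves.*

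(i) *Multiplying the leaves by positive numbers does not change the sign of $f(x)$.*

(ii) *For two assignments of values to the leaves, the difference of the values of $f$ lies between the smallest and the largest difference at a leaf.*

(iii) *$|f(x,\mu)-f(x,\mu')|\le|\mu-\mu'|\ln k$ for $\mu,\mu'\ge0$.*

(iv) *For $\mu>0$, $\nabla_xf(x,\mu)$ is a convex combination of the slopes $c$ of the leaves, and*
$$|f(x+u,\mu)-f(x,\mu)-\nabla_xf(x,\mu)u|\le\max_c(cu)^2/(2\mu).$$

*Proof.* We use induction on the tree. Parts (i) and (ii) are immediate. Consider a smoothed node $f$ whose children $f_j$ have $k_j$ leaves, and let $\pi_j:=\partial f/\partial f_j$. These weights are positive and sum to one. We have
$$\partial_\mu f=\sum_j\pi_j\partial_\mu f_j\pm\sum_j\pi_j\ln(1/\pi_j).$$
Thus $|\partial_\mu f|\le\sum_j\pi_j\ln(k_j/\pi_j)\le\ln\sum_jk_j$, which gives (iii). The derivatives in the direction $u$ satisfy
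$$f'=\sum_j\pi_jf_j',\qquad f''=\sum_j\pi_jf_j''\pm\frac1\mu\Big(\sum_j\pi_j(f_j')^2-(f')^2\Big).$$
Induction gives $|f''|\le(\max_c(cu)^2-(f')^2)/\mu$, and (iv) follows. □

The next lemma is the test that turns an approximate zero into an exact one.

**LEMMA 2.3.** *Suppose the slopes of the leaves of $h$ form an integer matrix whose minors are at most $\Delta\ge1$ in absolute value, and the constant terms are multiples of $1/Q$. Let $\|h(\hat x)\|\le\nu<1/((n+1)\Delta Q)$. Then the linear system*
$$\ell(x)\ge0\ \text{ for all leaves with }\ell(\hat x)\ge-\nu,\qquad\ell(x)\le0\ \text{ for all leaves with }\ell(\hat x)\le\nu \tag{5}$$
*is feasible, and each of its solutions is a zero of $h$.*

*Proof.* Let $x$ solve (5). By induction, a subformula that is at least $-\nu$ at $\hat x$ is non-negative at $x$, and one that is at most $\nu$ at $\hat x$ is non-positive at $x$. Hence $h(x)=0$.

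Suppose (5) is infeasible, and write its inequalities as $\pm\ell\ge0$. By Farkas' lemma and Cramer's rule, at most $n+1$ of the left sides, with positive integer multipliers at most $\Delta$, add up to a negative constant. This constant is at most $-1/Q$. Evaluating at $\hat x$ shows that it is at least $-(n+1)\Delta\nu$, a contradiction. □

From now on $h$ is a min–max system over $N$ with at most $k$ leaves per formula. All entries of $N$ and all coefficients of the leaves are integers of absolute value at most $U$, where $U\ge2$. Put
$$\Delta:=\max\{2K,((n+1)U)^{n+1}\},\qquad W:=\Delta^2,\qquad\rho:=\Delta^{-5}.$$
Then $\Delta$ bounds all minors formed from the coefficients of the leaves.

Let $\tilde h_i$ be $h_i$ with $\rho x_i$ added to each row leaf, and define
$$h_i^\rho(x):=\operatorname{mid}(x_i-W,\ \tilde h_i(x),\ x_i+W).$$
This is a min–max system over the matrix $N^\rho$ with rows $N^i_j+\rho e_i$. These rows, and all slopes of $h$ and $h^\rho$, have $\ell_1$-norm at most $\Delta^2$. Passing from $N$ to $N^\rho$ adds $\rho u_i^2$ to $\omega_i(u)$. Hence, if (4) holds at $u$ for $N$, it holds at $u$ for $N^\rho$.

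**LEMMA 2.4.** *The system $h^\rho$ has a zero $p$, and $\|p\|\le W$. If $h$ has a zero, then $\|h(p)\|\le\Delta^{-3}$.*

*Proof.* The map $x\mapsto x-h^\rho(x)$ takes its values in $[-W,W]^n$, so Brouwer's theorem gives $p$.

Suppose $h$ has a zero. System (5), formed at that zero with $\nu=0$, has a solution $x^*$ with $\|x^*\|\le\Delta$ by Cramer's rule. This $x^*$ is a zero of $h$, and hence of every $\operatorname{mid}(x_l-W,h_l,x_l+W)$.

Put $u:=p-x^*$, and let $u_l\ne0$. Compare the leaves of the last formula at $x^*$ with those of $h^\rho_l$ at $p$. By Lemma 2.2(ii), the change at some leaf, multiplied by $u_l$, is non-positive. That leaf cannot be a bound leaf. Thus for every $l$
$$\omega_l(u)\le-\rho u_lp_l=-\rho(u_l^2+u_lx_l^*)\le\rho\Delta^2/4.$$
By (4), $u_l^2-\Delta|u_l|\le K\Delta^2/4$, so $\|p\|\le(2+\sqrt K/2)\Delta<W$. Therefore $\tilde h(p)=0$, and $\|h(p)\|\le\rho W=\Delta^{-3}$. □

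## 3. Proposed algorithm

The algorithm locates the zero $p$ of Lemma 2.4. A *frame* of level $\tau>0$ consists, for each $i$, of an interval $J_i$ of length $2\xi_i>0$ and an affine function $r_i$ whose slope is a row of the $i$th block of $N^\rho$. The frame *contains* $p$ if
$$p_i\in J_i\quad\text{and}\quad|r_i(p)|\le\tau/\xi_i\qquad\forall i\in\mathcal I.$$

We pass to *frame coordinates* as follows. Map each $J_i$ onto $[-1,1]$ by an increasing affine change of $x_i$. Multiply $r_i$, the rows of block $i$ and its row leaves by $\xi_i/\tau$, and multiply its bound leaves by $1/\xi_i$. This divides every $\omega_i$ by $\tau$, so (4) and Lemma 2.1 remain valid. In frame coordinates, $\mathcal R_i$ and $\omega_i$ refer to the transformed matrix $N^\rho$, and containment means $\|p\|\le1$ and $\|r(p)\|\le1$.

Let $b_i\in\mathcal R_i$ be the slope of $r_i$, and let $B$ be the matrix with these rows. Define
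$$v(x):=x+r(x),\qquad C:=\{x:\|v(x)\|\le2\},\qquad\|u\|_B:=\|(I+B)u\|.$$
If the frame contains $p$, then $p\in C$. Lemma 2.1 with $\theta=1$ gives
$$\|u\|\le\sqrt K\|u\|_B,\qquad\|Bu\|\le\sqrt K\|u\|_B. \tag{6}$$
In particular, $C$ is a parallelotope, and the range of $x_i$ over $C$ can be read off from $(I+B)^{-1}$. Since $\omega_l(u)\le u_l((I+B)u)_l-u_l^2$, we also have
$$\omega_l(u)\le|u_l|\,\|u\|_B,\qquad\omega_l(u)\le\tfrac14((I+B)u)_l^2. \tag{7}$$

An index $i$ is *tight* if $C$ contains a point with $x_i=1/2$ and a point with $x_i=-1/2$. The frame is tight if every index is tight. In a tight frame, let $w^i$ be the difference of two such points, so that
$$w^i_i=1,\qquad\|w^i\|_B\le4,\qquad\|w^i\|\le4\sqrt K,\qquad\|Bw^i\|\le4\sqrt K. \tag{8}$$

For a row $a$, put $\alpha(a):=\max\{1,|aw^1|,\dots,|aw^n|\}$. Let $\bar h_i$ be $h_i^\rho$, in frame coordinates, with each row leaf of slope $a$ divided by $\alpha(a)$. Define
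$$g_i:=\operatorname{mid}(v_i-2,\ \bar h_i,\ v_i+2).$$
If the frame contains $p$, then $\bar h(p)=g(p)=0$ by Lemma 2.2(i). The leaves of $\bar h_i$ and $g_i$ have their slopes in
$$\mathcal S_i:=\{e_i,\ e_i+b_i\}\cup\{a/\alpha(a):a\in\mathcal R_i\}.$$

Put $\mathcal S_i^+:=\mathcal S_i+[0,1]e_i$. A formula $f_i$ is *admissible* if it has at most $5k+20$ leaves, its slopes lie in $\mathcal S_i^+$, and $|f_i-v_i|\le3$ everywhere. For example, $g_i$ is admissible. We use the parameters
$$\gamma:=K^{-50},\quad\eta:=K^{-112},\quad\theta:=\eta/4,\quad\Lambda:=K^7\theta^{-3},\quad\lambda:=\lceil\ln(5k+20)\rceil,\quad s:=\frac1{2\lambda\Lambda^2}.$$

**ALGORITHM 3.1 (entropy continuation).** Given are a tight frame, an index $i$, a number $t\in[-1/2,1/2]$, and admissible formulas $f_l$, $l\ne i$. Put $\Phi_l(x,\mu):=f_l(x,\mu)+\theta v_l(x)$ for $l\ne i$. Choose $x^0\in C$ with $x^0_i=t$, and set $x:=x^0$, $\mu:=6$.

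*Step 1.* If $\mu\le\theta/(3\lambda)$, stop and output $x$.

*Step 2.* Solve $\nabla_x\Phi(x,\mu)u=-\Phi(x,\mu)$, $u_i=0$. Set $x:=x+su$ and $\mu:=(1-s/4)\mu$. Go to Step 1.

**ALGORITHM 3.2.** Set $J_i:=[-W,W]$ and $r_i(x):=(N^i_1+\rho e_i)x$ for all $i$. Set $\tau:=\Delta^6$ and $\tau_{\rm end}:=\Delta^{-16}$. Steps 1 and 2 are written in the coordinates of the current frame.

*Step 1.* If $\tau\le\tau_{\rm end}$, go to Step 4. If the frame is tight, go to Step 2. Otherwise choose an index $i$ that is not tight. Replace $J_i$ by $[-1,1/2]$ if $\max_Cx_i<1/2$, and by $[-1/2,1]$ if not. Repeat Step 1.

*Step 2.* For each $i$, run Algorithm 3.1 with $f_l=g_l$ to obtain a point $y$ for $t=1/4$ and a point $z$ for $t=-1/4$. Select a replacement by the first case that applies.

- *Case (i).* If $\bar h_i(y)>\gamma$, the new $J_i$ is $[-1,1/2]$.
- *Case (ii).* If $\bar h_i(z)<-\gamma$, the new $J_i$ is $[-1/2,1]$.
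- *Case (iii).* Otherwise let $a\in\mathcal R_i$ minimize $a(y-z)$. The new $r_i$ is $ax-\beta$, where $\beta$ is a multiple of $1/4$ nearest to $az$.

*Step 3.* Make the $n$ replacements, set $\tau:=3\tau/4$, and go to Step 1.

*Step 4.* Let $\hat x$ be the point where $v=0$, in the original coordinates. If $\|h(\hat x)\|\le2\Delta^{-3}$, output a solution of (5) with $\nu=2\Delta^{-3}$. Otherwise report that $h$ has no zero.

We first show that, in a tight frame, the Newton systems are well conditioned regardless of the size of the data.

**LEMMA 3.1.** *In a tight frame, let $u_i=0$. For $l\ne i$, let $c_l\in\operatorname{conv}\mathcal S_l^+$ and $|c_lu+\theta(u_l+b_lu)|\le1$. Then $|cu|\le\Lambda$ for all $j\in\mathcal I$ and $c\in\mathcal S_j^+$.*

*Proof.* For $l\ne i$, write $c_l+\theta(e_l+b_l)=\zeta_le_l+\beta_l\bar a_l$, with $\zeta_l\in[\theta,3]$, $\beta_l\in[\theta,2]$ and $\bar a_l\in\operatorname{conv}\mathcal R_l$. By (8) and the definition of $\alpha$, we have $|\beta_l\bar a_lw^j|\le8\sqrt K\le K$. Put $\bar a_i:=b_i$, $A:=K/\theta$ and $X:=K/\theta^2$. Then $|\bar a_lw^j|\le A$ for all $l$ and $j$.

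Divide the hypotheses by $\beta_l$, and apply Lemma 2.1 with $\varepsilon=1/\theta$ and with $\theta/3$ in place of $\theta$. This gives $\|u\|\le X$, and $|\bar a_lu|\le X$ for $l\ne i$.

We claim that if $|\bar a_lu|\le Y$ for all $l\ne j$, where $Y\ge0$, then
$$|au|\le2X\alpha(a)+K^2(Y+2AX)\qquad\forall a\in\mathcal R_j. \tag{9}$$
Replacing $u$ by $-u$ if necessary, assume $au\ge0$. Put $u':=u-2Xw^j$. Then $u_j'\le-X$ and $\|u'\|\le(1+8\sqrt K)X\le KX$. Hence $\omega_l(u')\le KX(Y+2AX)$ for $l\ne j$. By (4), $au'\le K^2(Y+2AX)$, which proves (9).

Note that $\alpha(b_j)\le A$ for all $j$. With $j=i$ and $Y=X$, (9) gives $|b_iu|\le4K^2AX$. We may therefore use (9) for every $j$ with $Y=4K^2AX$. It shows that $|au|/\alpha(a)$ and $|b_ju|$ are at most $5K^4AX$. Thus $|cu|\le2X+5K^6\theta^{-3}\le\Lambda$. □

**THEOREM 3.1.** *Algorithm 3.1 is well defined and stops after $O(\lambda\Lambda^2\ln(\lambda/\theta))$ Newton steps. Its output satisfies*
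$$x_i=t,\qquad|f_l(x)|\le\eta\ \ (l\ne i),\qquad\|v(x)\|\le25K. \tag{10}$$
*For rational data, it can be carried out in rational arithmetic, with the same guarantees, in time polynomial in $K$ and the length of the data.*

*Proof.* By Lemma 3.1 and homogeneity, the Newton system is non-singular. Its solution satisfies $|cu|\le\Lambda\|\Phi(x,\mu)\|$ for all slopes $c$ of the formulas $f_l$.

We show that $\|\Phi(x,\mu)\|\le2\lambda\mu$ throughout. Initially $\|\Phi\|\le5+2\theta+6\lambda\le12\lambda$. If the bound holds before a step, Lemma 2.2(iv) gives
$$\|\Phi(x+su,\mu)\|\le2\lambda\mu(1-s)+\frac{(2\lambda\mu\Lambda s)^2}{2\mu}=2\lambda\mu(1-s/2).$$
With $\mu':=(1-s/4)\mu$, Lemma 2.2(iii) then gives
$$\|\Phi(x+su,\mu')\|\le2\lambda\mu'-\lambda\mu s/4. \tag{11}$$

The number of steps follows from the update of $\mu$. At the end, $|f_l+\theta v_l|\le3\lambda\mu\le\theta$ for $l\ne i$. Together with $|f_l-v_l|\le3$, this yields $|v_l|\le3$ and $|f_l|\le4\theta=\eta$.

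To bound $v_i$, put $d:=x-x^0$, so that $d_i=0$. By (7), $\omega_l(w^i\pm d)\le81/4$ for $l\ne i$. By (4), $b_iw^i\pm b_id\ge-81K/4$. Since $b_iw^i\le3$, we get $|v_i(x)|\le2+|b_id|\le5+81K/4\le25K$.

For rational arithmetic, replace $\Phi$ by a nearby rational vector of no greater norm. Replace the leaf weights in each $\nabla_xf_l$ by a nearby rational probability vector. Lemma 3.1 applies unchanged to the resulting Newton system. If the errors in $\Phi$ and the $\ell_1$-errors in the weights are at most $\epsilon$, the residual in the true Newton equation is at most $\epsilon(1+2\lambda\mu\Lambda)$. Also round the free coordinates of each iterate to a fixed grid. The slack in (11) is at least $\theta s/12$, so polynomially many bits suffice to absorb these errors. □

## 4. Polynomial termination

Dividing the rows by different numbers $\alpha(a)$ may increase the handicap greatly. The next lemma relates values of the normalized formulas to the quantities $\omega_l$, for which (4) is available.

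**LEMMA 4.1.** *In a tight frame, let $\|v(x)\|\le25K$, $\|v(x')\|\le25K$ and $u:=x-x'$. Let $f$ be $g_l$ or $\bar h_l$, let $\varepsilon\ge0$, and put $E:=\operatorname{sgn}(u_l)(f(x)-f(x'))$.*

(i) *If $E\le\varepsilon$, then $\omega_l(u)\le K^4\sqrt\varepsilon$.*

(ii) *If $u_l\ne0$ and $\omega_l(u)\ge-\varepsilon$, then $E\ge-\varepsilon/|u_l|$.*

*Proof.* We may assume $t:=u_l>0$. In (ii), $au\ge-\varepsilon/t$ for all $a\in\mathcal R_l$. Hence $cu\ge-\varepsilon/t$ for all $c\in\mathcal S_l$, and Lemma 2.2(ii) applies.

For (i), assume $\omega_l(u)>0$ and put $R:=50K$, so that $\|u\|_B\le R$. By (6) and (7), $t\le\sqrt KR$ and $\omega_l(u)\le tR$. It suffices to prove
$$t\,\omega_l(u)\le18K^{3/2}R^2\varepsilon, \tag{12}$$
for then $\omega_l(u)^2\le18K^{3/2}R^3\varepsilon\le K^8\varepsilon$.

If $t\le16\sqrt K\varepsilon$, then $t\omega_l(u)\le t^2R\le16KR^2\varepsilon$. So let $t>16\sqrt K\varepsilon$. By Lemma 2.2(ii), some $c\in\mathcal S_l$ has $cu\le\varepsilon$, and now $c\ne e_l$. If $c=e_l+b_l$, or $c=a$ with $\alpha(a)=1$, then some row $a\in\mathcal R_l$ has $au\le\varepsilon$. In that case $t\omega_l(u)\le t^2\varepsilon\le KR^2\varepsilon$.

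There remains the case $c=a/\alpha$ with $\alpha=\alpha(a)>1$. Choose $w=\pm w^j$ with $aw=-\alpha$, and put
$$u':=u+\frac t{8\sqrt K}\,w.$$
By (8), $u'_l\ge t/2$ and $\|u'\|_B\le3R/2$. Also $au'\le-\alpha t/(16\sqrt K)$. By (7) and (4),
$$-\frac{\alpha t^2}{32\sqrt K}\ge\omega_l(u')\ge-\frac{9KR^2}{16}.$$
Thus $\alpha t^2\le18K^{3/2}R^2$. Since $t\omega_l(u)\le t^2\alpha\varepsilon$, (12) follows. □

**LEMMA 4.2.** *Suppose that a tight frame contains $p$, and consider an index $i$ in Step 2 of Algorithm 3.2. In Case (i), $p_i\le1/2$. In Case (ii), $p_i\ge-1/2$. In Case (iii), $|a(p-z)|\le1/2$.*

*Proof.* All points compared below satisfy $\|v\|\le25K$, so Lemma 4.1 applies to them.

By (10) and Lemma 4.1(i), $\omega_l(p-y)\le K^{-52}$ for $l\ne i$. Hence $\omega_i(p-y)\ge-K^{-51}$. If $p_i>1/2$, Lemma 4.1(ii) gives $\bar h_i(y)\le4K^{-51}<\gamma$. This settles Case (i), and Case (ii) is symmetric.

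In Case (iii) we have $\bar h_i(y)\le\gamma$ and $\bar h_i(z)\ge-\gamma$. Put
$$\varepsilon_1:=K^4\sqrt\gamma=K^{-21},\qquad\delta:=K^{-5},\qquad\sigma:=K^{-14},\qquad\varepsilon_2:=2K^{-3}.$$
Note that $K\varepsilon_1/\delta=K^{-15}$. Lemma 4.1(i), used with $\bar h_i$ in block $i$ and with $g_l$ elsewhere, gives $\omega_l(y-z)\le\varepsilon_2$ for all $l$. By the choice of $a$ and by (4),
$$-2K\varepsilon_2\le a(y-z)\le2\varepsilon_2. \tag{13}$$
We shall prove that $p_i\ge0$ implies $|a(p-z)|\le1/4$. Exchanging $y$ and $z$ and reversing signs shows that $p_i\le0$ implies $|a(p-y)|\le1/4$. With (13), these two statements prove the lemma. So let $p_i\ge0$.

(a) *A point between $z$ and $p$.* Put $d:=p-z$ and $z':=z+d/10$. Then $1/4\le d_i\le5/4$ and $z_i'\le-1/8$. Lemma 4.1(i) gives $\omega_l(d)\le\varepsilon_1$ for all $l$, including $i$. Hence $\omega_l(d)\ge-K\varepsilon_1$ for all $l$. In particular,
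$$ad\ge-4K\varepsilon_1\ge-1/4. \tag{14}$$
Let $l\ne i$ and $|d_l|\ge\delta$. The vectors $z'-z$ and $p-z'$ are fractions of $d$. So Lemma 4.1(ii) gives
$$\operatorname{sgn}(d_l)(g_l(z')-g_l(z))\ge-K^{-15},\qquad\operatorname{sgn}(d_l)(g_l(p)-g_l(z'))\ge-K^{-15}.$$
Therefore
$$|g_l(z')|\le\eta+K^{-15}\le\sigma/2\qquad\text{if }l\ne i\text{ and }|d_l|\ge\delta. \tag{15}$$
In the other blocks $g_l(z')$ may be large, because the zero set need not be convex. We next construct an approximate zero whose coordinates in those blocks are close to those of $z'$.

(b) *An auxiliary point.* For $l\ne i$, let $T_l=[t_l^-,t_l^+]$ be the interval with endpoints $z_l$ and $p_l$. Define
$$\varphi_l(x):=\operatorname{mid}\Big(-1,\ \operatorname{mid}\Big(\frac{x_l-t_l^+}\delta,\,0,\,\frac{x_l-t_l^-}\delta\Big),\ 1\Big),\qquad f_l:=g_l+\sigma\varphi_l.$$
Addition distributes over $\min$ and $\max$, so $f_l$ is a formula with at most $5(k+4)$ leaves. It is admissible because $\sigma\le\sigma/\delta\le1$. Theorem 3.1 provides $\bar x$ with $\bar x_i=0$, $\|v(\bar x)\|\le25K$ and $|f_l(\bar x)|\le\eta$. In particular,
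$$|g_l(\bar x)|\le\sigma+\eta\qquad(l\ne i). \tag{16}$$

We claim that $\operatorname{dist}(\bar x_l,T_l)<\delta$ for all $l\ne i$. Let $o:=z$ if $\bar h_i(\bar x)\le0$, and $o:=p$ otherwise. Put $u:=\bar x-o$. Since $z_i<0\le p_i$, this choice ensures
$$\operatorname{sgn}(u_i)(\bar h_i(\bar x)-\bar h_i(o))\le\gamma.$$
For $l\ne i$ we have $o_l\in T_l$, so $\varphi_l(\bar x)$ is zero or has the sign of $u_l$. Hence
$$\operatorname{sgn}(u_l)(g_l(\bar x)-g_l(o))\le2\eta-\sigma|\varphi_l(\bar x)|. \tag{17}$$
By Lemma 4.1(i), $\omega_l(u)\le\varepsilon_1$ for all $l$, and so $\omega_l(u)\ge-K\varepsilon_1$ for all $l$. If $\operatorname{dist}(\bar x_l,T_l)\ge\delta$, then $|u_l|\ge\delta$ and $|\varphi_l(\bar x)|=1$. Lemma 4.1(ii) and (17) would give $-K^{-15}\le2\eta-K^{-14}$, which is false. This proves the claim.

(c) *Comparison of $z'$, $\bar x$ and $y$.* Let $l\ne i$. If $|d_l|\ge\delta$, then (15), (16) and Lemma 4.1(i) give $\omega_l(\bar x-z')\le K^4\sqrt{2\sigma}\le\varepsilon_2$. If $|d_l|<\delta$, the claim gives $|\bar x_l-z'_l|\le2\delta$, and (7) gives $\omega_l(\bar x-z')\le100K\delta\le\varepsilon_2$. Moreover, $\omega_l(y-\bar x)\le\varepsilon_2$ by (10), (16) and Lemma 4.1(i).

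Since $\bar x_i-z_i'\ge1/8$ and $y_i-\bar x_i=1/4$, (4) yields
$$a(\bar x-z')\ge-8K\varepsilon_2,\qquad a(y-\bar x)\ge-4K\varepsilon_2.$$
Using (13), we obtain
$$ad=10\,[a(y-z)-a(y-\bar x)-a(\bar x-z')]\le130K\varepsilon_2\le1/4.$$
Together with (14), this completes the proof. □

**LEMMA 4.3.** *Suppose a frame of level $\tau$ contains $p$, and $\xi_l\le W$ for all $l$.*

(i) *If $\xi_i\le\tau\Delta^{-5}$, then $i$ is tight.*

(ii) *In the original coordinates, the point $\hat x$ where $v=0$ satisfies $\|\hat x-p\|\le\Delta^3\sqrt\tau$.*

*Proof.* (i) In frame coordinates, $\|b_i\|_1\le\xi_i\Delta^2W/\tau\le1/\Delta$. Put $u:=(I+B)^{-1}e_i^T$. By (6), $\|u\|\le\sqrt K\le\Delta/4$, so $u_i=1-b_iu\ge3/4$. The points $p+(1-p_i)u$ and $p-(1+p_i)u$ lie in $C$. Their $i$th coordinates are at least $1/2$ and at most $-1/2$, respectively.

(ii) In frame coordinates, (7) gives $\omega_l(p-\hat x)\le1$. In the original coordinates, with $u:=p-\hat x$ and $\omega_l$ defined by $N$, this reads $\omega_l(u)+\rho u_l^2\le\tau$ for all $l$. By (4), $\rho u_l^2\le(K+1)\tau\le\Delta\tau$. □

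We now consider two cases.

### Case 1: Termination under a Known Bound on the Handicap

**THEOREM 4.1.** *Let $N$ be a vertical block $P_*(\kappa)$-matrix, with $\kappa$ given. Let $h$ be a min–max system over $N$ with integer data, for instance the VLCP (1). Then Algorithm 3.2 finds an exact zero of $h$, or correctly reports that there is none, in time polynomial in the input length and $\kappa$. It uses $O(K^{688}\lambda\ln\lambda\,\ln\Delta)$ Newton steps and solves at most one system of linear inequalities.*

Here $K=O((1+\kappa)n)$, $\lambda=O(\ln(k+1))$ and $\ln\Delta=O(n\ln(nU)+\ln K)$. For (1) we may take $k=m+1$.

*Proof.* The initial frame contains $p$, since $|r_i(p)|\le\Delta^2W=\tau/\xi_i$. Step 1 removes only values of $x_i$ that are not attained on $C$, and it increases $\tau/\xi_i$. So it preserves containment.

In Step 3, for each $i$, either $\xi_i$ is multiplied by $3/4$, or the new $r_i$ satisfies $|r_i(p)|\le3/4$ in the old frame coordinates. By Lemma 4.2, the new frame of level $3\tau/4$ contains $p$.

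Steps 2 and 3 are executed $O(\ln\Delta)$ times. By Lemma 4.3(i), Step 1 multiplies $\xi_i$ by $3/4$ only when $\xi_i>\tau_{\rm end}\Delta^{-5}$. So it makes $O(n\ln\Delta)$ replacements in all. Each execution of Step 2 calls Algorithm 3.1 exactly $2n\le2K$ times, and $\Lambda=64K^{343}$. Theorem 3.1 now gives the number of Newton steps.

The frames have polynomial length. Indeed, $\tau/\Delta^6$ and $\xi_i/W$ are powers of $3/4$ with exponents $O(\ln\Delta)$, and the endpoints of $J_i$ move by amounts $\xi_i/2$. In a tight frame, $C$ meets every hyperplane $x_l=1/2$, so (6) and (10) give $\|z\|\le\Delta^3$. Hence $\beta$ in Case (iii) is a multiple of $1/4$ of polynomial length. With Theorem 3.1, this gives the time bound.

If $h$ has a zero, Lemmas 2.4 and 4.3(ii) give $\|h(\hat x)\|\le\Delta^{-3}+\Delta^2\Delta^{-5}=2\Delta^{-3}$. So a negative report is correct. Conversely, whenever this bound holds, Lemma 2.3 with $Q=1$ shows that Step 4 outputs an exact zero. □

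### Case 2: Termination under an Unknown Row Scaling

By Lemma 2.2(i), scaling the rows and their leaves does not change the solutions. It is therefore natural to ask for a bound in terms of $\kappa^*(N)$. We use two known facts about a square matrix $M$ of finite handicap.

- If $M$ is rational of encoding length $\mathcal L$, then $\kappa(M)\le2^{O(\mathcal L)}$ [6, Theorem 1.2].
- With $Z$ ranging over the positive diagonal matrices [14, Theorem 1.1],
$$\sup_Z\|(I+ZMZ)^{-1}\|_2^2=1+\frac{\kappa(M)^2}{1/4+\kappa(M)}. \tag{18}$$

The right side of (18) lies between $\kappa(M)$ and $1+\kappa(M)$.

Assume $\kappa(N)<\infty$. By the first fact, we can compute an integer $\Gamma\ge1+\kappa(N)$ of polynomial length. We identify a diagonal matrix $D$ with its diagonal $d$. It is immediate from (3) that multiplying the rows by factors in $[1,c]$ multiplies $1+4\kappa(N)$ by at most $c$.

**LEMMA 4.4.** *There is $d'\in[1,\Gamma^m]^m$ with $\kappa(D'N)\le n^2(\kappa^*(N)+2)$.*

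*Proof.* Put $G_{il}(M):=\sup_Z((I+ZMZ)^{-1})_{il}^2$. By (18),
$$\max_{i,l}G_{il}(M)\le1+\kappa(M),\qquad\kappa(M)\le n^2\max_{i,l}G_{il}(M).$$
For a positive diagonal $D$ of order $n$ and $Z':=ZD^{1/2}$, we have $I+ZDMZ=D^{1/2}(I+Z'MZ')D^{-1/2}$. Hence $G_{il}(DM)=(d_i/d_l)G_{il}(M)$.

Choose $d\in R^m$ with $\kappa(DN)\le\kappa^*(N)+1$. Sort its entries, reduce to $\Gamma$ every ratio of consecutive entries that exceeds $\Gamma$, and normalize the least entry to $1$. Call the result $d'$. Then $d'\in[1,\Gamma^m]^m$, and $d'_i/d'_l\le\max\{d_i/d_l,1/\Gamma\}$ for any two rows $i,l$. So every representative submatrix of $D'N$ has all $G_{il}\le\kappa^*(N)+2$. □

To search for a good scaling, we need a vector that violates (4) whenever the current scaling is not good enough. For the LCP, interior point methods supply such a vector [10]. Here there is a further difficulty: Lemma 4.2 applies (4) to vectors that involve the unknown point $p$. We overcome it by passing to subsystems.

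**LEMMA 4.5.** *Let $h$ be a min–max system with integer data over a vertical block $P_*(\kappa_0)$-matrix, with $\kappa_0$ given. Let $K\ge100$ be any perfect square. In time polynomial in the input length, $K$ and $\ln(2+\kappa_0)$, one can find a zero of $h$, establish that there is none, or find a rational vector violating (4).*

*Proof.* Let $K_0$ be the constant in (4) belonging to $\kappa_0$, and enlarge $\Delta$ so that $\Delta\ge2K_0$. Lemmas 2.4 and 4.3 then hold, by their proofs with $K_0$. For the same reason, $I+B$ and all Newton matrices are non-singular. By Lemmas 2.3 and 2.4, it suffices to find an exact zero of $h^\rho$ or a violating vector.

*Subsystems.* Let $\chi\in[-W,W]^{n-j}$ have dyadic entries with common denominator $Q$. Let $S(\chi)$ consist of the first $j$ equations of $h^\rho=0$, with the last $n-j$ variables fixed at $\chi$. It has a zero $p(\chi)\in[-W,W]^j$ by Brouwer's theorem.

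Let $u\in R^n$ be the difference of zeros of $S(t,\chi)$ and $S(t',\chi)$, with the fixed coordinates included. Lemma 2.2(ii) gives $\omega_l(u)\le-\rho u_l^2$ for $l\ne j$, while $\omega_j(u)\le\Delta^2|t-t'|\,\|u\|$. By (4) with $K_0$,
$$\|u\|\le\Delta^8|t-t'|. \tag{19}$$
Next apply Lemma 2.3 to the leaves of $S(\chi)$ multiplied by $\Delta^5$. It gives a number $\nu_0=\Delta^{-O(n)}$ such that any point with residual at most $\nu_0/Q$ can be rounded to an exact zero of $S(\chi)$.

*Attempts.* An *attempt* on $S(\chi)$ runs Steps 1–3 of Algorithm 3.2 on this subsystem, with the given $K$ and with $\tau_{\rm end}:=(\nu_0\Delta^{-5}/Q)^2$, and then rounds $\hat x$. It is stopped and *fails* if one of the following occurs:

- a Newton direction, suitably normalized, violates Lemma 3.1;
- Step 1 selects an index with $\xi_i\le\tau\Delta^{-5}$;
- the residual at $\hat x$ exceeds $\nu_0/Q$.

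As in Theorem 4.1, an attempt takes time polynomial in the input length, $K$, $\ln\Delta$ and $\ln Q$.

We claim that if an attempt fails and $p(\chi)$ is known, then a violating vector can be found in polynomial time. The proof of Lemma 3.1 uses (4) only at $u$, $w^l$ and $\pm u-2Xw^l$. So in the first kind of failure, one of these vectors violates (4).

In the other two kinds, Lemma 4.3 shows that the last frame does not contain $p=p(\chi)$. Step 1 always preserves containment. So we can find a frame containing $p$ and an index $i$ for which the conclusion of Lemma 4.2 is false. In Case (iii), compute the points $z'$ and $\bar x$ of that proof, or their symmetric counterparts. If a Newton direction violates Lemma 3.1 in this computation, we are done as before. Otherwise, the remaining uses of (4) in Theorem 3.1 and Lemmas 4.1 and 4.2 are at the following vectors, up to sign:

- the vectors $w^l$;
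- the vectors $w^i\pm(x-x^0)$, where $x$ is $y$, $z$ or $\bar x$, and $x^0$ is its starting point;
- the differences $u$ of two of the points $p,y,z,z',\bar x$;
- the vectors $u\pm u_lw^{l'}/(8\sqrt K)$, for these differences $u$ and all $l,l'$.

One of these $O(n^2)$ rational vectors violates (4), and we test them all. Returning to the original coordinates and padding with zeros gives a violation of (4) for $N$. This proves the claim.

*Descent.* Make an attempt on the full system. If it succeeds, we are done. Otherwise we have a failed attempt on a system $S(\chi)$ with $j\ge1$ variables. Consider
$$\psi(t):=h_j^\rho(p(t,\chi),t,\chi).$$
By (19), $\psi$ is well defined and has Lipschitz constant at most $\Delta^{10}$. Also $\psi(-W)\le0\le\psi(W)$. Apply bisection to $\psi$, evaluating it by attempts on $S(t,\chi)$. A system with no variables counts as solved.

If all these attempts succeed, then $\log_2Q+O(n\ln\Delta)$ bisection steps give a point with residual at most $\nu_0/Q$. Rounding it gives $p(\chi)$, and the claim gives a violating vector. If an attempt fails, abandon $S(\chi)$ and continue in the same way with the failed system, which has $j-1$ variables. This happens at most $n$ times. Each time, $\log_2Q$ grows by only $O(n\ln\Delta)$, since all denominators are powers of two. The total time is therefore polynomial. □

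**THEOREM 4.2.** *Let all representative submatrices of $N$ be sufficient. Let $h$ be a min–max system over $N$ with integer data, for instance the VLCP (1). Then an exact zero of $h$ can be found, or its absence established, in time polynomial in the input length and $\kappa^*(N)$. Neither $\kappa^*(N)$ nor a scaling has to be given.*

*Proof.* By [17], $\kappa(N)<\infty$. For $\kappa=1,2,4,\dots$, apply the ellipsoid method [9] to
$$\mathcal D_\kappa:=\{d\in[1,2\Gamma^m]^m:\kappa(DN)\le\kappa\}.$$
For a fixed $u$ and a fixed choice of representative rows, (3) is linear in $d$. So $\mathcal D_\kappa$ is convex.

A query point outside the box is separated by a box constraint. At a rational query point $d$ inside it, scale the rows and row leaves by $d$, and clear denominators by a common factor. The scaled matrix has handicap at most $\kappa_0:=2\Gamma^{m+1}$. Apply Lemma 4.5 with the constant $K$ belonging to $\kappa$. Either the problem is settled, or we obtain a vector $u$ violating (4). In the latter case, the representative submatrix attaining all $\omega_l(u)$ violates (3). This gives a hyperplane separating $d$ from $\mathcal D_\kappa$.

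After polynomially many queries of polynomial length, either the problem is settled or $\mathcal D_\kappa$ is known to have volume less than one. In the latter case we double $\kappa$. By Lemma 4.4, once $\kappa\ge2n^2(\kappa^*(N)+2)+1$, the set $\mathcal D_\kappa$ contains the box $[d',2d']$, whose volume is at least one. So the process stops by then. □

## 5. An example

Let $n=3$, and take
$$N^1=N^2=(0,0,-1),\qquad N^3=\begin{pmatrix}1&2&0\\2&1&0\end{pmatrix},\qquad q=(1,1,-3,-3)^T.$$
Each of the two representative submatrices becomes skew-symmetric when one of its first two rows is doubled. Hence $N$ is a vertical block $P_*(1/4)$-matrix.

At a solution of (1), the third block forces $x_1>0$ or $x_2>0$, and then $x_3=1$. The solution set is therefore
$$\{x\ge0:\ x_3=1,\ \min\{x_1+2x_2,\,2x_1+x_2\}=3\}.$$
This is the broken line through $(3,0,1)$, $(1,1,1)$ and $(0,3,1)$. It is not convex, so it is not an affine image of the solution set of any sufficient LCP or continuous monotone variational inequality.

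The solution is not unique, and strict complementarity fails at the three listed points. The matrix is not $R_0$, since $(1,0,0)$ solves the problem with $q=0$. Theorem 4.1 nevertheless applies.

## 6. Conclusion

We have shown that VLCPs and min–max systems with integer data and sufficient representative submatrices can be solved exactly in time polynomial in the input length and the best handicap attainable by row scaling. Thus the polynomial solvability of $P_*(\kappa)$ problems survives the loss of convexity caused by the vertical structure. The entropy continuation procedure is needed only at a fixed inverse-polynomial accuracy, and rescaling supplies the remaining digits.

We have not tried to optimize the exponents, and the algorithm as stated is not meant for computation. The results also do not give a polynomial algorithm for all vertical block $P$-matrices, since $\kappa^*(N)$ is not assumed to be polynomially bounded in the input length.

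## References

1. Burke, J. and Xu, S. (1998), The global linear convergence of a noninterior path-following algorithm for linear complementarity problems, *Mathematics of Operations Research* 23, 719–734.
2. Chubanov, S. (2015), A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming* 153, 687–713.
3. Cottle, R.W. and Dantzig, G.B. (1970), A generalization of the linear complementarity problem, *Journal of Combinatorial Theory* 8, 79–90.
4. Cottle, R.W., Pang, J.S. and Venkateswaran, V. (1989), Sufficient matrices and the linear complementarity problem, *Linear Algebra and its Applications* 114/115, 231–249.
5. Dai, Y.-H., Diao, R., Liu, X.-W. and Zhang, R.-J. (2026), Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376.
6. E.-Nagy, M. and Végh, L.A. (2026), Handicap reduction for linear complementarity problems, arXiv:2605.10701.
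7. Fang, S.-C., Han, J., Huang, Z.-H. and Birbil, Ş.İ. (2005), On the finite termination of an entropy function based non-interior continuation method for vertical linear complementarity problems, *Journal of Global Optimization* 33, 369–391.
8. Gowda, M.S. and Sznajder, R. (1994), The generalized order linear complementarity problem, *SIAM Journal on Matrix Analysis and Applications* 15, 779–795.
9. Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.
10. Illés, T., Nagy, M. and Terlaky, T. (2010), Polynomial interior point algorithms for general linear complementarity problems, *Algorithmic Operations Research* 5, 1–12.
11. Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin.
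12. Kort, B.W. and Bertsekas, D.P. (1972), A new penalty function method for constrained minimization, *Proceedings of the 1972 IEEE Conference on Decision and Control*, New Orleans.
13. Lüthi, H.-J. (1985), On the solution of variational inequalities by the ellipsoid method, *Mathematics of Operations Research* 10, 515–522.
14. Ma, H., Végh, L.A. and Vladu, A. (2026), Newton steps are faster for linear complementarity problems, arXiv:2611.07815.
15. Peng, J.M. and Lin, Z. (1999), A non-interior continuation method for generalized linear complementarity problems, *Mathematical Programming* 86, 533–563.
16. Qi, H.D. and Liao, L.Z. (1999), A smoothing Newton method for extended vertical linear complementarity problems, *SIAM Journal on Matrix Analysis and Applications* 21, 45–66.
17. Väliaho, H. (1996), $P_*$-matrices are just sufficient, *Linear Algebra and its Applications* 239, 103–108.
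18. Ye, Y. (1992), On the finite convergence of interior-point algorithms for linear programming, *Mathematical Programming* 57, 325–335.
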